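\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}

\title{Extremal examples for Hoeffding's inequality under mixed moment estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pelekis and Ramon bounded the upper tail of a sum $S$ of $[0,1]$-valued random variables $X_1,\ldots,X_n$ that satisfy $\E[\prod_{i\in A}X_i\prod_{i\notin A}(1-X_i)]\le\gamma^{|A|}\delta^{n-|A|}$ for every set $A$. We construct examples showing how far such bounds can be improved. The problem reduces to the case $\gamma=p$, $\delta=1-p$, in which the variables $X_i-p$ form a multiplicative system. In that case we prove three results. First, for an integer $t\in(np,n)$, the bound on $\PP[S\ge t]$ given by the convex function $(x-t+1)_+$ is attained if and only if $p(n-t)(n-t+1)\le(1-p)n$. Second, $S$ can stay away from its mean with probability one. There is a constant $\kappa$, with $0.4<\kappa\le0.5$, such that for all $n$ and $p$ some system satisfies $|S-np|\ge\kappa\sqrt{np(1-p)}-3$ almost surely, and no larger constant has this property. For martingales an almost sure deviation cannot exceed $1$. Third, for $p=1/2$, the best constant in a comparison of the largest partial sum with the tail of a simple random walk is $4$, while it is $2$ for martingales.
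\end{abstract}

\section{Prologue, earlier work and main results}

\subsection{Mixed moment estimates}

Our aim is to find out how much room for improvement is left in an extension of Hoeffding's inequality \cite{H63} due to Pelekis and Ramon. We start with their result (see \cite{PR}, Theorems 1.4 and 1.5). In what follows $[n]=\{1,\ldots,n\}$, the random vector $X=(X_1,\ldots,X_n)$ takes values in $[0,1]^n$, and
\[ S=\sum_{i=1}^nX_i,\qquad Z_A=\prod_{i\in A}X_i\prod_{i\in[n]\setminus A}(1-X_i)\quad\text{for }A\subseteq[n]. \]

\begin{thm}[Pelekis \& Ramon, 2015]\label{PRthm}
If $\E[S]<t<n$ and $f$ is non-negative, increasing and convex with $f(t)>0$, then
\begin{equation}\label{convex}
\PP[S\ge t]\le\frac1{f(t)}\sum_{A\subseteq[n]}f(|A|)\,\E[Z_A].
\end{equation}
If $\gamma\in(0,1)$ and $\delta\in(0,1]$ are such that
\begin{equation}\label{cond}
\E[Z_A]\le\gamma^{|A|}\delta^{n-|A|}\quad\text{for all }A\subseteq[n],
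\end{equation}
then, for $n\gamma<t<n$,
\begin{equation}\label{expo}
\PP[S\ge t]\le\left(\frac{n\gamma}{t}\right)^{t}\left(\frac{n\delta}{n-t}\right)^{n-t}.
\end{equation}
\end{thm}

The $Z_A$ add up to $1$, so \eqref{cond} requires $\gamma+\delta\ge1$, which we assume from now on. Put
\[ p=\frac{\gamma}{\gamma+\delta},\quad q=1-p,\quad K=(\gamma+\delta)^n,\quad b_j=\binom njp^jq^{n-j},\quad w_j=Kb_j, \]
and let $M(t)$ be the supremum of $\PP[S\ge t]$ under \eqref{cond}.

We call $X$ \emph{$p$-multiplicative} if $\E[g(X)]=g(p,\ldots,p)$ for every polynomial $g$ that is affine in each variable. This is the same as $\E[Z_A]=p^{|A|}q^{n-|A|}$ for all $A$, which is what \eqref{cond} says when $\gamma+\delta=1$. It is also the same as $\E[\prod_{i\in A}(X_i-p)]=0$ for all non-empty $A$, the classical definition of a multiplicative system (see \cite{Azuma,Kara}). The general problem reduces to this case.

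\begin{prop}\label{reduction}
Let $M_0(t)$ be the supremum of $\PP[S\ge t]$ over $p$-multiplicative vectors. Then $M(t)=\min\{1,KM_0(t)\}$.
\end{prop}

If the $X_i-p$ are martingale differences then $X$ is $p$-multiplicative, and the martingale inequality of \cite{PR} uses no other property of martingales. Karagulyan \cite{Kara} compares general bounded multiplicative systems with independent ones by means of convex functions. The argument of Bentkus (\cite{B04}, proof of Theorem 1.2) needs only such a comparison, and gives $M_0(t)\le e\sum_{j\ge t}b_j$ for integer $t$.

The exact results that we know of concern martingales or other adapted sequences; see \cite{B01,Dz,Kato} and, for recent sharp bounds, \cite{Comp,SW}. The following one will serve for comparison. Here and below, $R_n$ is a sum of $n$ independent uniform random signs.

\begin{thm}[Bentkus, 2001; Dzindzalieta, 2013]\label{mart}
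Let $\ell$ be a positive integer. Over all martingale difference sequences $\xi_1,\ldots,\xi_n$ with $|\xi_i|\le1$, the suprema of $\PP[\sum_{i\le n}\xi_i\ge\ell]$ and of $\PP[\max_k\sum_{i\le k}\xi_i\ge\ell]$ both equal $\PP[R_n\ge\ell]+\PP[R_n>\ell]$.
\end{thm}

This is proved by conditioning on the first step. A multiplicative system need not remain multiplicative after such conditioning, so other constructions are required. Our first main result decides exactly when \eqref{convex} is attained for the function $f(x)=(x-a)_+=\max\{0,x-a\}$, where $a$ is the largest integer below $t$.

\begin{thm}\label{exact}
Let $t$ be a real number with $np<t<n$. Set $a=\lceil t\rceil-1$ and
\[ Q(t)=\frac1{t-a}\sum_{j>a}(j-a)w_j. \]
If
\begin{equation}\label{range}
\gamma(n-a)(n-t)\le\delta n(t-a),
\end{equation}
then $M(t)=\min\{1,Q(t)\}$. If \eqref{range} fails, then $M(t)<Q(t)$.
\end{thm}

We prove this in Section \ref{secmixed}. Within the range \eqref{range} the convex bound of Pelekis and Ramon therefore admits no improvement at all. For instance, if $\gamma=\delta=1/2$ and $t\in(n/2,n)$ is an integer with $(n-t)(n-t+1)\le n$, then
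\[ M(t)=b_t+2b_{t+1}+3b_{t+2}+4b_{t+3}+\cdots, \]
while by Theorem \ref{mart} martingales reach only $b_t+2b_{t+1}+2b_{t+2}+2b_{t+3}+\cdots$.

At the remaining integer thresholds, classical estimates on binomial medians locate $M(t)$ to within a fraction of the single term $w_t$.

\begin{prop}\label{median}
For every integer $t$ with $np<t<n$ there is a $\theta\in[\frac23,\frac43]$ such that
\[ M(t)=\min\Big\{1,\ \theta w_t+2\sum_{j>t}w_j\Big\}. \]
\end{prop}

The upper estimate here refines the median argument in the proof of Theorem 1.8 of \cite{PR}, which has antecedents in \cite{IK,Siegel}. Suppose that $\gamma,\delta$ are fixed, that $t$ is an integer with $t/n$ in a compact subset of $(\gamma,1)$, and that the bound \eqref{expo} is at most $1$. Then Proposition \ref{median} and Stirling's formula show that \eqref{expo} exceeds $M(t)$ by a factor of order exactly $\sqrt n$.

\subsection{Two-sided deviations}

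Write $\sigma=\sqrt{npq}$. We ask for which $x$ the mixed moments imply any non-trivial bound on $\PP[|S-np|\ge x\sigma]$.

If the $X_i-p$ are martingale differences then $\PP[|S-np|\le1]>0$. Indeed, each step has modulus at most $1$, and with positive conditional probability its product with the current partial sum is non-positive. The exact two-sided martingale bound for $p=1/2$ is studied by Kato \cite{Kato}.

Convex functions give much less. Let $G$ be a standard normal variable and let $x\le\E|G|=0.797\ldots$. If $f$ is convex and $f\ge1$ outside $(-x,x)$, then Jensen's inequality on each half-line gives $\E[f(G)]\ge1$. So in the normal limit they give no information for such $x$.

For multiplicative systems there is a sharp threshold strictly between $0$ and $\E|G|$. Call a random pair $(Y,V)$, with $V\ge0$, a \emph{splitting} if $Y+\sqrt V\,G$ is standard normal when $G$ is independent of $(Y,V)$. In other words, a splitting writes the standard normal law as a mixture of normal laws, with point masses allowed. Define
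\[ \kappa=\sup\{x\ge0:\ \text{some splitting has }|Y|\ge x\text{ almost surely}\}. \]

\begin{thm}\label{twosided}
We have $0.4<\kappa\le0.5$. Moreover:
\begin{enumerate}
\item[(i)] For every $n$ and every $p\in(0,1)$ there is a $p$-multiplicative vector with
\[ \PP\big[\,|S-np|\ge\kappa\sigma-3\,\big]=1. \]
\item[(ii)] For every $x>\kappa$ there are $c,\sigma_0>0$, depending only on $x$, such that every $p$-multiplicative vector with $\sigma\ge\sigma_0$ satisfies
\[ \PP\big[\,|S-np|\ge x\sigma\,\big]\le1-c. \]
\end{enumerate}
\end{thm}

The vector in (i) satisfies \eqref{cond}. It also satisfies the hypothesis $\E[\prod_{i\in A}X_i]\le p^{|A|}$ of Impagliazzo and Kabanets \cite{IK} with equality, and likewise for the variables $1-X_i$ with $q$ in place of $p$. Hence no argument based on these moments can show that $S$ ever comes closer to its mean than $\kappa\sigma-3$.

The proof is in Section \ref{sectwo}. The main point is that $\kappa$ is positive. The obvious splittings come from stopping a Brownian motion by time $1$, and these give positive mass to every interval around the origin. We construct a splitting that does not, and transfer it to $[0,1]^n$ by a theorem of Laguerre on polynomials with real zeros. The construction was suggested by an analogy with the control of the heat equation under sign constraints \cite{LTZ}, although no result from that theory is used.

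\subsection{Maxima of partial sums}

In Theorem \ref{mart} the largest partial sum obeys the same bound as the last one, and this bound is at most $2\,\PP[R_n\ge\ell]$. For multiplicative systems the constant doubles.

\begin{thm}\label{maximal}
Let $X$ be $\frac12$-multiplicative, set $\xi_i=2X_i-1$, and let $\ell\ge2$ be an integer. Then
\[ \PP\Big[\max_{k\le n}\sum_{i\le k}\xi_i\ge\ell\Big]\le4\,\PP[R_n\ge\ell-1]. \]
No constant smaller than $4$ works for all $n$, $\ell$ and $X$.
\end{thm}

We prove this in Section \ref{secmax}. Section \ref{secrem} contains a small explicit example and the questions that remain open.

\section{Mixed moment estimates}\label{secmixed}

\subsection{Proofs of Proposition \ref{reduction} and Theorem \ref{exact}}

For $\x\in[0,1]^n$, let $H(\x)$ be the number of successes in $n$ independent trials with success probabilities $x_1,\ldots,x_n$. We use the rounding of \cite{IK,PR}. Given $X$, let $B_1,\ldots,B_n$ be independent Bernoulli variables with means $X_1,\ldots,X_n$, and put $Z=\sum_iB_i$. The set $\{i:B_i=1\}$ equals $A$ with probability $\E[Z_A]$. So if $X$ is $p$-multiplicative, the $B_i$ are unconditionally independent with mean $p$, and $\PP[Z=j]=b_j$. The following converse produces our main examples.

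\begin{lemma}\label{symm}
Let $\nu$ be a measure on $[0,1]^n$ such that $\int\PP[H(\x)=j]\,\nu(d\x)=b_j$ for $j=0,\ldots,n$. Then $\nu$ is a probability measure, and a sample from $\nu$ with its coordinates permuted uniformly at random is $p$-multiplicative.
\end{lemma}
\begin{proof}
Summing over $j$ gives the first claim. After the permutation, $\E[Z_A]$ depends only on $|A|$, and its sum over the sets of size $j$ is $b_j$. Hence it equals $p^{|A|}q^{n-|A|}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reduction}]
Let $\mu$ be the law of a vector satisfying \eqref{cond}. For each $A$, add to the measure $K^{-1}\mu$ an atom of mass $p^{|A|}q^{n-|A|}-K^{-1}\E[Z_A]\ge0$ at the indicator vector of $A$. The result is a $p$-multiplicative law $\mu_0$ with $\mu\le K\mu_0$. Thus $M(t)\le KM_0(t)$.

Conversely, let $\mu_0$ be a $p$-multiplicative law. Every probability measure $\mu\le K\mu_0$ satisfies \eqref{cond}. Since $K\ge1$, we can choose such a $\mu$ with $\mu(S\ge t)=\min\{1,K\mu_0(S\ge t)\}$.
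\end{proof}

The next lemma supplies the positivity needed for Theorem \ref{exact}. Its proof is the usual recursion for the central moments of a Pearson distribution.

\begin{lemma}\label{moments}
Let $1\le N\le n$ be integers and let $r>0$. Define a linear functional $L$ on the polynomials in $\rho$ of degree at most $N$ by
\[ L[\rho^i]=r^i\binom ni\Big/\binom Ni,\qquad i=0,\ldots,N, \]
and put $\bar\rho=nr/N$. Then $m_d:=L[(\rho-\bar\rho)^d]\ge0$ for $d=0,\ldots,N$.
\end{lemma}
\begin{proof}
For $i<N$ we have $(N-i)L[\rho^{i+1}]=r(n-i)L[\rho^i]$. By linearity,
\[ L[(N\rho-nr)P(\rho)]=L[\rho(\rho-r)P'(\rho)] \]
whenever $\deg P<N$. Taking $P=(\rho-\bar\rho)^d$ with $1\le d<N$ gives
\[ (N-d)\,m_{d+1}=d(2\bar\rho-r)\,m_d+d\,\bar\rho(\bar\rho-r)\,m_{d-1}. \]
Since $m_0=1$, $m_1=0$ and $\bar\rho\ge r$, the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
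Put $N=n-a$, $\tau=t-a\in(0,1]$, $r=q/p$ and $Q_0=Q(t)/K$. Condition \eqref{range} becomes
\begin{equation}\label{range2}
\tau nr\ge N(N-\tau).
\end{equation}
By Proposition \ref{reduction} it suffices to show that $M_0(t)\le Q_0$, with equality if and only if \eqref{range2} holds. For a $p$-multiplicative $X$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E[(Z-a)_+\mid X]\ge\tau\,\mathbf 1_{\{S\ge t\}}.
\end{equation}
Taking expectations yields $M_0(t)\le Q_0$.

\emph{Necessity.} Suppose that $M_0(t)=Q_0$. The $p$-multiplicative laws form a weakly compact set and $\{S\ge t\}$ is closed, so the supremum is attained by some $X$. For this $X$, equality holds in \eqref{jensen} almost surely.

Consider a value of $X$ for which equality holds and $\PP[Z=n\mid X]>0$. The left side of \eqref{jensen} is then positive, so $S\ge t$ and
\[ \tau=\E[(Z-a)_+\mid X]\ge\E[Z-a\mid X]=S-a\ge\tau. \]
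Hence $S=t$ and $\PP[Z<a\mid X]=0$. It follows that $a$ of the coordinates equal $1$, while the other $N$ are positive and add up to $\tau$. By the inequality between the harmonic and arithmetic means,
\[ \PP[Z=n-1\mid X]=\PP[Z=n\mid X]\sum_{i=1}^n\Big(\frac1{X_i}-1\Big)\ge\Big(\frac{N^2}{\tau}-N\Big)\PP[Z=n\mid X]. \]
The inequality between the outer terms is trivial when $\PP[Z=n\mid X]=0$. Taking expectations and using $b_{n-1}=nrb_n$, we obtain \eqref{range2}.

\emph{Sufficiency.} Assume \eqref{range2} and let $L$ be as in Lemma \ref{moments}. Put $u=\tau(z-1)$ and $\eta=\tau(1+\rho)$. Since $b_{n-i}=b_nr^i\binom ni$, we have
\[ \sum_{j=0}^Nb_{a+j}z^j=b_nL[(z+\rho)^N]=b_n\tau^{-N}L[(u+\eta)^N]. \]
Abel's binomial identity (see \cite{Riordan}, Section 1.5) reads
\[ (u+\eta)^N=(u+N)^N+\sum_{k=0}^{N-1}\binom Nk(u+k)^k(\eta-N)(\eta-k)^{N-k-1}. \]
For $0\le k\le N$ write $\eta-k=\tau(\rho-\bar\rho)+\big(\tau(1+\bar\rho)-k\big)$. The last bracket is non-negative by \eqref{range2}. So, for $k<N$, the product $(\eta-N)(\eta-k)^{N-k-1}$ is a polynomial in $\rho-\bar\rho$ of degree at most $N$ with non-negative coefficients. By Lemma \ref{moments}, $L$ is non-negative on it. We conclude that there are $c_0,\ldots,c_N\ge0$ with
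\begin{equation}\label{abel}
\sum_{j=0}^Nb_{a+j}z^j=c_0+\sum_{k=1}^Nc_k\Big(1-\frac\tau k+\frac\tau kz\Big)^k.
\end{equation}

Now define a measure $\nu$ on $[0,1]^n$. For $k=1,\ldots,N$, place mass $c_k$ on a vector with $a$ coordinates equal to $1$, $k$ coordinates equal to $\tau/k$ and the rest equal to $0$. Place mass $c_0$ on a $0/1$ vector with $a$ ones. For each $j<a$, place mass $b_j$ on a $0/1$ vector with $j$ ones. By \eqref{abel}, Lemma \ref{symm} applies. It gives a $p$-multiplicative vector with $\PP[S=t]=c_1+\cdots+c_N$. Differentiating \eqref{abel} at $z=1$ shows that this sum is $Q_0$.
\end{proof}

\subsection{Integer thresholds - Proof of Proposition \ref{median}}

We need two classical facts. Hoeffding (\cite{H56}, Corollary 2.1) proved that, for any function $f$, the maximum and the minimum of $\E[f(H(\x))]$ over the vectors with a given coordinate sum are attained at vectors whose coordinates take at most one value other than $0$ and $1$. Jogdeo and Samuels \cite{JS} (see also \cite{DZ}, Theorem 1) proved that if $B$ is binomial with parameters $N$ and $k/N$, for integers $0<k<N$, then
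\[ \PP[B<k]+z\,\PP[B=k]=\tfrac12\quad\text{for some }z\in[\tfrac13,\tfrac23]. \]

\begin{lemma}\label{JSlem}
Let $t\ge0$ be an integer and put $f_\theta=\theta\,\mathbf 1_{\{t\}}+2\cdot\mathbf 1_{(t,\infty)}$. If $\sum_ix_i=t$ then $\E[f_{2/3}(H(\x))]\le1$. If $\sum_ix_i\ge t$ then $\E[f_{4/3}(H(\x))]\ge1$, and in particular $\PP[H(\x)\ge t]\ge\frac12$.
\end{lemma}
\begin{proof}
As $f_{4/3}$ is increasing, we may assume $\sum_ix_i=t$ in both claims. By Hoeffding's result we may also assume that $H(\x)$ is either the constant $t$ or an integer translate of a binomial variable with integer mean. The first case is clear. In the second, the result of Jogdeo and Samuels gives $\E[f_\theta(H(\x))]=1$ with $\theta=2(1-z)\in[\frac23,\frac43]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{median}]
Applying Lemma \ref{JSlem} conditionally on $X$ gives $M_0(t)\le\sum_jf_{4/3}(j)b_j$.

For the lower bound we use the gambler's strategy of bold play. Start from $\x=(p,\ldots,p)$. As long as $\sum_ix_i<t$ and some coordinate $x_k$ lies in $(0,1)$, replace it by $0$ or by $\min\{1,x_k+t-\sum_ix_i\}$, with the probabilities that preserve its mean. Each step preserves the expectation of every polynomial that is affine in each variable. After at most $n$ steps we reach a $p$-multiplicative vector $X$ which either has $S=t$ or is a $0/1$ vector with $S<t$. By Lemma \ref{JSlem}, $\E[f_{2/3}(Z)\mid X]\le\mathbf 1_{\{S=t\}}$. Hence $M_0(t)\ge\sum_jf_{2/3}(j)b_j$, and Proposition \ref{reduction} completes the proof.
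\end{proof}

\section{Two-sided deviations - Proof of Theorem \ref{twosided}}\label{sectwo}

\subsection{Splitting the normal law}

Let $\varphi_v$ be the centred normal density with variance $v$, and write $\varphi=\varphi_1$. In this subsection we fix
\[ \alpha=0.465,\qquad\beta=0.3. \]
We will cut $\varphi$ into two pieces with a logistic function. Apart from some mass far from the origin, each piece will be a mixture of normal densities with one common, non-zero, mean. The positivity of the mixing measure rests on the following estimate.

\begin{lemma}\label{theta}
The function $T(u)=1+2\sum_{j\ge1}(-1)^je^{2\beta j-uj^2}$ is bounded on $(0,\infty)$, and $T(u)\ge-\alpha$ there.
\end{lemma}
\begin{proof}
First let $u\ge0.4$. Boundedness on this range is clear. The terms of the series decrease in modulus, so with $y=e^{0.6-u}\in(0,e^{0.2}]$ we have
\[ T(u)\ge f(y):=1-2y+2e^{-1.2}y^4-2e^{-3.6}y^9. \]
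The polynomial $f$ is convex on $[0,y_0]$ and concave on $[y_0,\infty)$, where $y_0=(e^{2.4}/6)^{1/5}\in(1,1.13)$. We have $f(1)>-0.4523$ and $-0.0823<f'(1)<0$. The tangent at $1$ therefore shows that $f>-0.464$ on $[0,y_0]$. Since $f(e^{0.2})>-0.433$, concavity extends this bound to $[y_0,e^{0.2}]$.

Now let $u\le0.4$. Write $T(u)=2T_1(u)-T_2(u)$, where
\[ T_1(u)=\sum_{j\in\mathbb Z}(-1)^je^{2\beta j-uj^2},\qquad T_2(u)=\sum_{j\in\mathbb Z}(-1)^je^{-2\beta|j|-uj^2}. \]
Poisson's summation formula gives
\[ |T_1(u)|\le2\sqrt{\frac\pi u}\,\sum_{k\ge0}\exp\Big(-\frac{(2k+1)^2\pi^2-4\beta^2}{4u}\Big). \]
Every term on the right increases on $(0,0.4]$, and the total at $u=0.4$ is less than $0.015$.

For $T_2$ we use Gauss's identity
\[ \vartheta(u):=\sum_{j\in\mathbb Z}(-1)^je^{-uj^2}=\prod_{j\ge1}\frac{1-e^{-ju}}{1+e^{-ju}}, \]
which shows that $\vartheta$ is positive and increasing. Let $\zeta$ be a positive stable variable with $\E[e^{-s\zeta}]=e^{-2\beta\sqrt s}$. Then $T_2(u)=\E[\vartheta(u+\zeta)]$ is also positive and increasing, so
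\[ 0<T_2(u)\le T_2(0.4)\le1-2e^{-1}+2e^{-2.8}<0.386. \]
Thus $|T(u)|<0.416$ for $u\le0.4$.
\end{proof}

\begin{lemma}\label{mixture}
There is a finite measure $\nu$ on $[0,\infty)$ such that
\[ h(w):=\frac{e^{\beta-\alpha w}}{2\cosh(w-\beta)}=\int e^{-\theta w^2}\,\nu(d\theta)\qquad\text{for all }w\ge0. \]
\end{lemma}
\begin{proof}
Put $\Phi(s)=\alpha\sqrt s+\ln\cosh(\sqrt s-\beta)$. For $s>\beta^2$,
\[ 2\Phi'(s)=\frac{\alpha+\tanh(\sqrt s-\beta)}{\sqrt s}=\frac1{\sqrt s}\Big(\alpha+1+2\sum_{j\ge1}(-1)^je^{2\beta j-2j\sqrt s}\Big), \]
and the series converges absolutely. For $j\ge0$, the function $s^{-1/2}e^{-2j\sqrt s}$ is the Laplace transform of $\theta\mapsto(\pi\theta)^{-1/2}e^{-j^2/\theta}$. Fubini's theorem therefore gives
\[ 2\Phi'(s)=\int_0^\infty e^{-s\theta}\,\frac{\alpha+T(1/\theta)}{\sqrt{\pi\theta}}\,d\theta \]
for $s>\beta^2$. Since $T$ is bounded, both sides are real analytic on $(0,\infty)$, and the identity holds for all $s>0$.

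By Lemma \ref{theta} the integrand is non-negative. So $\Phi$ is a positive function with a completely monotone derivative. It follows that $e^{-\Phi}$ is completely monotone and, by Bernstein's theorem, is the Laplace transform of a measure (see \cite{Feller}, Section XIII.4, for both facts). This measure is finite because $e^{-\Phi}$ is continuous at $0$. Finally, $h(w)=\frac12e^\beta e^{-\Phi(w^2)}$.
\end{proof}

\begin{lemma}\label{kappa}
We have $0.4<\kappa\le0.5$, and some splitting has $|Y|\ge\kappa$ almost surely.
\end{lemma}
\begin{proof}
\emph{Lower bound.} Put $x=\sqrt{(1-\alpha)\beta}=\sqrt{0.1605}>0.4$ and $c=\beta/x$, so that $x=(1-\alpha)c$. Define
\[ \Lambda(y)=\frac{e^{cy}}{2\cosh(cy)},\qquad\psi(y)=e^{x(y-x)}\,h(c|y-x|). \]
Let $w=c|y-x|$. If $y\le x$ then $cy=\beta-w$ and $x(y-x)=-(1-\alpha)w$, which gives $\psi(y)=\Lambda(y)$. If $y>x$ then $cy=\beta+w$ and
\[ \frac{\psi(y)}{\Lambda(y)}=e^{-2\alpha w}\,\frac{\cosh(w+\beta)}{\cosh(w-\beta)}\le1, \]
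because $\tanh(w+\beta)-\tanh(w-\beta)\le2\beta<2\alpha$. Since $\Lambda(y)+\Lambda(-y)=1$, the function $\chi(y)=1-\psi(y)-\psi(-y)$ is non-negative and vanishes on $[-x,x]$.

Now write
\[ \varphi(y)=\varphi(y)\psi(y)+\varphi(y)\psi(-y)+\varphi(y)\chi(y). \]
The function $\varphi(y)e^{xy}$ is a multiple of $\varphi(y-x)$. By Lemma \ref{mixture}, the first term is therefore a positive mixture of normal densities with mean $x$. The second is its mirror image. The third is the density of a measure carried by $\{|y|\ge x\}$, which we regard as a mixture of point masses. This is a splitting with $|Y|\ge x$.

\emph{Upper bound.} Suppose that a splitting has $|Y|\ge x>\frac12$ almost surely. For $v>0$ let
\[ U(y,v)=\varphi_v''(y)+\frac{\varphi_v(y)}{4x^2}=\frac{\varphi_v(y)}{v^2}\Big(y^2-v+\frac{v^2}{4x^2}\Big). \]
As $v-v^2/(4x^2)\le x^2$, we have $U(y,v)\ge0$ whenever $|y|\ge x$. Choose $\varepsilon>0$ with $1+\varepsilon<4x^2$. The function $U(\cdot,\varepsilon)$ is bounded and $\E[U(y+\sqrt v\,G,\varepsilon)]=U(y,v+\varepsilon)$. Hence
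\[ 0\le\E[U(Y,V+\varepsilon)]=\E[U(G,\varepsilon)]=U(0,1+\varepsilon)<0, \]
which is a contradiction.

\emph{Attainment.} Every splitting has $\E[Y^2]+\E[V]=1$, so the laws of splittings form a tight family. A pair with $V\ge0$ is a splitting if and only if
\begin{equation}\label{char}
\E\big[e^{i\lambda Y-\lambda^2V/2}\big]=e^{-\lambda^2/2}\quad\text{for all real }\lambda,
\end{equation}
and this property passes to weak limits. Take splittings with $|Y|\ge x_k$, where $x_k\uparrow\kappa$. Any subsequential limit is a splitting with $|Y|\ge\kappa$.
\end{proof}

\subsection{From splittings to multiplicative vectors and back}

An approximation argument would give Theorem \ref{twosided}(i) only with probability close to one. To obtain probability exactly one we use the following two results.

\begin{thm}[Laguerre]\label{laguerre}
If a real polynomial $\sum_jc_jz^j$ has only real zeros and $\theta\ge0$, then $\sum_jc_je^{-\theta j^2}z^j$ has only real zeros.
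\end{thm}
\begin{proof} See \cite{PS}, Part V, Chapter 1. \end{proof}

\begin{thm}[Darroch, 1964]\label{darroch}
Every mode of $H(\x)$ differs from $\sum_ix_i$ by at most $1$.
\end{thm}
\begin{proof} See \cite{Darroch}. \end{proof}

\begin{proof}[Proof of Theorem \ref{twosided}]
The bounds on $\kappa$ are in Lemma \ref{kappa}.

(i) Let $\mu$ be the law of a splitting with $|Y|\ge\kappa$. Letting $\lambda\to\infty$ in $\E[e^{\lambda Y+\lambda^2(V-1)/2}]=1$ shows that $V\le1$ almost surely. Put
\[ g(y)=\int_{\{v>0\}}\varphi_v(y-m)\,\mu(dm,dv). \]
Then $g\le\varphi$ almost everywhere, with equality almost everywhere on $(-\kappa,\kappa)$. By Fatou's lemma $g$ is lower semicontinuous, so $g\le\varphi$ everywhere. Since $\varphi_v(z)\le1/|z|$, dominated convergence shows that $g$ is continuous on $(-\kappa,\kappa)$. So $g=\varphi$ at every point of that interval.

With $y_j=(j-np)/\sigma$, write
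\begin{equation}\label{decomp}
b_j=\int_{\{v>0\}}b_j\,\frac{\varphi_v(y_j-m)}{\varphi(y_j)}\,\mu(dm,dv)+b_j\Big(1-\frac{g(y_j)}{\varphi(y_j)}\Big).
\end{equation}
The last term is non-negative, and it vanishes unless $|j-np|\ge\kappa\sigma$. We place this mass on a $0/1$ vector with $j$ ones.

Fix $(m,v)$ with $|m|\ge\kappa$ and $0<v\le1$. As a function of $j$, the integrand in \eqref{decomp} is a positive multiple of
\[ d_j=b_je^{my_j}\cdot e^{-\theta(y_j-m)^2},\qquad\text{where }\theta=\tfrac12\Big(\frac1v-1\Big)\ge0. \]
This has the form $C_1\binom njC_2^{\,j}e^{-\theta j^2/\sigma^2}$ with $C_1,C_2>0$. By Theorem \ref{laguerre}, the polynomial $\sum_jd_jz^j$ has only real zeros, and they are negative because its coefficients are positive. Hence it is a positive multiple of $\prod_i(1-x_i+x_iz)$ for some $\x=\x(m,v)\in(0,1)^n$. In other words, $d_j$ is proportional to $\PP[H(\x)=j]$. If its coordinates are listed in increasing order, $\x(m,v)$ depends continuously on $(m,v)$.

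Thus \eqref{decomp} is a representation of the kind required in Lemma \ref{symm}. It remains to check that $|\sum_ix_i-np|\ge\kappa\sigma-3$ for each $\x=\x(m,v)$. We may assume that $m\ge\kappa$, since the other case follows on exchanging $p$ with $q$ and $j$ with $n-j$.

The factor $b_je^{my_j}$ is proportional to the binomial law with parameter $p'=pe^{m/\sigma}/(q+pe^{m/\sigma})$, and $p'$ increases with $m$. With $s=\kappa/\sigma$ we get
\[ np'-np\ge\frac{\sigma^2(e^s-1)}{q+pe^s}\ge\sigma^2(1-e^{-s})\ge\kappa\sigma-\frac{\kappa^2}2\ge\kappa\sigma-\frac18. \]
Suppose that $j\ge0$ and $j+1\le np+\kappa\sigma-\frac18$. Then $j+1\le np'<n$, so this factor strictly increases from $j$ to $j+1$. The other factor of $d_j$ does not decrease, because $y_{j+1}\le m$. So $j$ is not a mode. Every mode therefore exceeds $np+\kappa\sigma-\frac98$, and Theorem \ref{darroch} gives $\sum_ix_i\ge np+\kappa\sigma-3$.

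(ii) For a $p$-multiplicative vector $X$ put
\[ Y=\frac{S-np}{\sigma},\qquad V=\frac1{\sigma^2}\sum_{k=1}^nX_k(1-X_k). \]
These are the conditional mean and variance of $(Z-np)/\sigma$ given $X$, so $\E[Y^2]+\E[V]=1$. Given $X$, replace the variables $B_k-X_k$ one at a time by centred normal variables with the same variances, as in Lindeberg's proof of the central limit theorem. At step $k$, both third absolute moments are at most $X_k(1-X_k)$. Taylor's formula gives
\[ \Big|\E\big[e^{i\lambda(Z-np)/\sigma}\mid X\big]-e^{i\lambda Y-\lambda^2V/2}\Big|\le\frac{|\lambda|^3V}{\sigma}. \]
The same estimate applies to the constant vector $(p,\ldots,p)$, for which $Z$ has the same unconditional law, $Y=0$ and $V=1$. Hence \eqref{char} holds up to an error of at most $2|\lambda|^3/\sigma$.

If (ii) fails for some $x>\kappa$, there is a sequence of multiplicative vectors with $\sigma\to\infty$ and $\PP[|Y|<x]\to0$. The pairs $(Y,V)$ are tight. Any subsequential limit satisfies \eqref{char} and has $|Y|\ge x$ almost surely. This contradicts the definition of $\kappa$.
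\end{proof}

\section{Maxima of partial sums - Proof of Theorem \ref{maximal}}\label{secmax}

The example rests on the following result about the Brownian sheet $W$. This is the continuous centred Gaussian field on $[0,1]^2$ with covariance $\min\{s,s'\}\min\{t,t'\}$.

\begin{thm}[Goodman, 1976]\label{goodman}
As $\lambda\to\infty$, we have $\PP[\sup W>\lambda]/\PP[G>\lambda]\to4$.
\end{thm}
\begin{proof} See \cite{Goodman}. \end{proof}

\begin{proof}[Proof of Theorem \ref{maximal}]
The sums $R_k=\sum_{i\le k}(2B_i-1)$ form a simple random walk. Fix a value of $X$ for which $\sum_{i\le k}\xi_i\ge\ell$ for some $k$. Then $\sum_{i\le k}X_i\ge\lfloor(k+\ell)/2\rfloor$. Lemma \ref{JSlem}, applied to the first $k$ coordinates, gives $\PP[R_k\ge\ell-1\mid X]\ge\frac12$. By the reflection principle,
\[ \PP\Big[\max_k\sum_{i\le k}\xi_i\ge\ell\Big]\le2\,\PP\Big[\max_kR_k\ge\ell-1\Big]\le4\,\PP[R_n\ge\ell-1]. \]

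For the example, fix $\lambda>0$ and a positive integer $r$, and let $\ell=\lceil\lambda\sqrt n\rceil$. Take independent uniform signs $\epsilon_1,\ldots,\epsilon_n$. For $j\in[r]$, put $\xi_i^{(j)}=\epsilon_i$ if $i$ is congruent modulo $r$ to one of $1,\ldots,j$, and put $\xi_i^{(j)}=0$ otherwise. Let $J$ be the first $j$ for which some partial sum of $\xi^{(j)}$ reaches $\ell$, with $J=r$ if there is none. Set $\xi=\xi^{(J)}$.

For non-empty $A$, the product $\prod_{i\in A}\xi_i^{(j)}$ is the conditional expectation of $\prod_{i\in A}\epsilon_i$ given the signs in the first $j$ residue classes. By optional stopping, $\E[\prod_{i\in A}\xi_i]=0$. So the variables $X_i=(1+\xi_i)/2$ form a $\frac12$-multiplicative vector.

By the central limit theorem, the $r^2$ variables $n^{-1/2}\sum_{i\le kn/r}\xi_i^{(j)}$, for $j,k\in[r]$, converge jointly in law to $W(j/r,k/r)$. Therefore
\[ \liminf_{n\to\infty}\frac{\PP[\max_k\sum_{i\le k}\xi_i\ge\ell]}{\PP[R_n\ge\ell-1]}\ge\frac{\PP[\max_{j,k\in[r]}W(j/r,k/r)>\lambda]}{\PP[G>\lambda]}. \]
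Let $r\to\infty$ through powers of $2$, and then let $\lambda\to\infty$. By the continuity of $W$ and Theorem \ref{goodman}, the right side tends to $4$.
\end{proof}

\section{Some remarks}\label{secrem}

The construction in Theorem \ref{exact} can be checked by hand for $n=6$, $t=4$ and $\gamma=\delta=\frac12$. After multiplication by $64$, identity \eqref{abel} reads
\[ 20+15z+6z^2+z^3=12+3z+(2+z)^3. \]
So take $(1,1,1,\frac13,\frac13,\frac13)$ with probability $\frac{27}{64}$, take a $0/1$ vector with $4,3,2,1,0$ ones with probability $\frac3{64},\frac{12}{64},\frac{15}{64},\frac6{64},\frac1{64}$ respectively, and permute the coordinates at random. Every $\E[Z_A]$ equals $\frac1{64}$, and $\PP[S\ge4]=\frac{30}{64}$. By Theorem \ref{mart}, the largest value for martingales is $\frac{29}{64}$.

Two questions remain open. We have not determined $M(t)$ exactly when \eqref{range} fails. We also have no closed form for $\kappa$, which is identified here only through its definition and the bounds $0.4<\kappa\le0.5$.

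\end{document}
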